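# HOW MANY SAMPLES MAKE TWO RUNS OF REINFORCEMENT LEARNING BEHAVE ALIKE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hard maximization is often said to be more sensitive to sampling noise than natural policy gradient (NPG). The optimality gap does not capture this, since both attain the minimax rate when suitably implemented. We measure sensitivity directly: how many generative queries make two independent runs return ε-optimal policies with nearly the same distribution over entire trajectories? For a finite-horizon MDP with $S$ states, $A$ actions and horizon $H$, and a small constant tolerance, we determine the answer for nonadaptive sampling up to logarithmic factors. With stochastic policies it is $SAH^5/\varepsilon^2$, and NPG attains it. With deterministic policies the task is impossible at any budget unless the runs share a random seed, and with a shared seed it takes $SAH^5\min\{S,H\}/\varepsilon^2$ queries. For fixed $A$, the stochastic rate is optimal up to constants among all agents, including adaptive ones.

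## 1 INTRODUCTION

Anonymous (2027), called the source paper below, compares two procedures for finite-horizon Markov decision processes (MDPs). NPG with one-step evaluation uses $O(SAH^5\log A/\varepsilon^2)$ queries, whereas backward induction with fresh rollouts needs $\Omega(SAH^6/\varepsilon^2)$. This separation depends on the implementations. Backward induction on an empirical model (Li et al., 2024) and NPG with backward sweeps (Barua & Khodadadian, 2026) both reach the minimax rate $\widetilde O(SAH^4/\varepsilon^2)$.

The simulations in the source paper show a second difference, which its theorems do not address: the results of NPG vary less from run to run (its Section 7.2 and Figure 2). We ask what it costs to make two runs behave alike, and whether committing to one action per state necessarily costs more. Let $\delta$ bound the expected squared Hellinger distance between the trajectory laws of the two returned policies. Our contributions are as follows.

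- Theorem 1 shows that every agent needs $\Omega(SH^5/(\varepsilon^2\delta))$ queries, and every nonadaptive agent needs $\Omega(SAH^5/(\varepsilon^2\delta))$.
- Theorem 2 shows that the last iterate of NPG, run on one batch of samples, succeeds with $O(SAH^5\log^2A/(\varepsilon^2\delta))$ queries and no shared seed.
- Theorems 3 and 4 treat agents that return deterministic policies. Without a shared seed, no budget suffices. With one, the nonadaptive complexity is $\widetilde\Theta(SAH^5\min\{S,H\}/(\varepsilon^2\delta^2))$.

For $S\ge H$ and constant $\delta$, the three exponents in the source paper thus reappear as the nonadaptive minimax rates of three problems:

$$\underbrace{SAH^4/\varepsilon^2}_{\text{accuracy alone}}\;<\;\underbrace{SAH^5/\varepsilon^2}_{\substack{\text{reproducible, stochastic}\\ \text{Theorems 1 and 2}}}\;<\;\underbrace{SAH^6/\varepsilon^2}_{\substack{\text{reproducible, deterministic}\\ \text{Theorems 3 and 4}}}.$$

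### 1.1 Related work

Replicability (Impagliazzo et al., 2022) asks two runs with a shared seed to return identical outputs. Karbasi et al. (2023) and Eaton et al. (2023) brought it to reinforcement learning. Table 1 includes the finite-horizon bounds of Hopkins et al. (2025).

| Requirement on two runs | Result | Queries |
|---|---|---|
| None | Source paper; Li et al. (2024) | $\widetilde\Theta(SAH^4/\varepsilon^2)$ |
| Identical policies | Hopkins et al. (2025) | $\widetilde\Omega(S^2AH^4/(\varepsilon\delta)^2)$ and $\widetilde O(S^2A\,\mathrm{poly}(H)/(\varepsilon\delta)^2)$ |
| Close trajectory laws | Theorems 1 and 2 | $\widetilde\Theta(SAH^5/(\varepsilon^2\delta))$ |
| Close trajectory laws, deterministic policies | Theorems 3 and 4 | $\widetilde\Theta(SAH^5\min\{S,H\}/(\varepsilon\delta)^2)$ |
| Identical policies | Remark 1 | $\widetilde\Theta(S^2AH^5/(\varepsilon\delta)^2)$ |

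*Table 1: Lower bounds after the first row assume nonadaptive sampling. For identical policies, δ is the probability of disagreement. Hopkins et al. use a high-probability criterion and unknown rewards. We use the expected gap and known rewards.*

The closest criterion to ours is the approximate replicability of Karbasi et al. (2023). It compares action distributions state by state in discounted MDPs and is attained by softmax policies. Hussing et al. (2026) use entropy regularization to make behavior consistent across deep RL runs. Our criterion concerns whole episodes, so it accumulates disagreement over all $H$ decisions and ignores states that are never visited. We know of no earlier minimax rate for it, or of an earlier rate separation between stochastic and deterministic policies under it.

Lemma 5 is related to the analysis of KL-regularized plug-in planning by Liu (2026). Lemma 7 is a discrete form of the correspondence between NPG and entropy regularization (Müller & Çaycı, 2024). Our lower bounds draw on the van Trees method (Gill & Levit, 1995), the isoperimetric view of replicability (Hopkins et al., 2024), and topological obstructions to seedless replicability (Chase et al., 2023; Dixon et al., 2023).

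## 2 PRELIMINARIES

### 2.1 Finite-horizon Markov decision process

We use the notation of the source paper, with $S,A,H\ge2$. The rewards $R^h(s,a)\in[0,1]$ and the initial distribution $\rho$ are known. The kernels $P^h$, $h<H$, are unknown. Policies are Markov, and $\pi_0$ is the uniform policy. Put $L_h=H-h+1$. Terms involving $P^H$ are read as zero.

Let $\mathsf P_\pi$ be the law of $(S^1,A^1,\dots,S^H,A^H)$ under $\pi$ in the true MDP, started from $\rho$, and let $\mathsf E_\pi$ be its expectation. Telescoping gives

$$\operatorname{gap}(\pi):=V^{\star,1}(\rho)-V^{\pi,1}(\rho)=\mathsf E_\pi\sum_{h}\big[V^{\star,h}(S^h)-Q^{\star,h}(S^h,A^h)\big],\tag{1}$$

where every summand is nonnegative.

### 2.2 Distance between behaviors

The squared Hellinger distance is $D(\nu,\nu')=\frac12\|\sqrt\nu-\sqrt{\nu'}\|_2^2$. It satisfies $D\le\mathrm{TV}\le\sqrt{2D}$ and $2D\le\mathrm{KL}$. For deterministic policies, $D(\mathsf P_\pi,\mathsf P_{\pi'})=\mathrm{TV}(\mathsf P_\pi,\mathsf P_{\pi'})$. Both then equal the probability that an episode under $\pi$ meets a pair $(h,s)$ at which the policies differ.

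## 3 SAMPLE-BASED SETTING AND MDP CONSTRUCTION

### 3.1 Generative access and performance criterion

A query $(h,s,a)$ returns a fresh sample from $P^h(\cdot\mid s,a)$. An agent makes at most $N$ queries and may use a random seed $\omega$ and private coins. Two runs share $\omega$ and are otherwise independent. The agent is *seedless* if $\omega$ is constant. It is *nonadaptive* if its number of queries at each triple is determined by $\omega$.

**Definition 1.** An agent is *$(\varepsilon,\delta)$-reproducible* if, on every MDP, the outputs $\pi,\pi'$ of two runs satisfy

$$\mathbb E\operatorname{gap}(\pi)\le\varepsilon,\qquad \mathbb E\,D(\mathsf P_\pi,\mathsf P_{\pi'})\le\delta.$$

Upper bounds assume $0<\varepsilon\le H$ and $0<\delta\le1$. Lower bounds assume $0<\varepsilon\le H/1280$ and $0<\delta\le1/200$. The symbols $c,C$ denote positive universal constants.

### 3.2 A common family of MDPs

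We give the family of the source paper continuous parameters. There are $K=S-1$ decision states $s_i$ with reward zero and an absorbing state $g$ with reward one. The distribution $\rho$ is uniform on the decision states. Each action enters $g$ with some probability and otherwise moves to a uniformly random decision state.

Put $n=\lfloor H/2\rfloor$, $d=Kn$, $p=1/(4H)$ and $\alpha=160\varepsilon/H^2\le1/(8H)$. An instance consists of distinct actions $(a_+,a_-)$ and a vector $\theta\in[-1,1]^d$, indexed by $j=(h,i)\in[n]\times[K]$. At $(h,s_i)$, the entry probability is

$$p+\alpha\theta_j\ \text{ for }a_+,\qquad p-\alpha\theta_j\ \text{ for }a_-,\qquad p-\alpha\ \text{ for all other actions}.$$

At horizons $h>n$ it is $p$ for every action.

### 3.3 Information-theoretic lower bound

**Theorem 1.** *Every $(\varepsilon,\delta)$-reproducible agent has $N\ge cSH^5/(\varepsilon^2\delta)$. If it is nonadaptive, then $N\ge cSAH^5/(\varepsilon^2\delta)$.*

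The proof is in Appendix B.

## 4 NPG ON ONE BATCH

### 4.1 Policy evaluation and the NPG update

We keep the evaluation and update rules of Algorithm 1 of the source paper. We draw the samples only once and return the last iterate.

**Algorithm 1** (parameters $m,T,\eta$).

1. Draw $m$ successors of each triple with $h<H$, and let $\widehat P^h$ be the empirical kernels.
2. For $t=0,\dots,T-1$, compute in backward order $\widehat Q_t^h=R^h+\widehat P^h\widehat V_t^{h+1}$ and $\widehat V_t^h(s)=\sum_a\pi_t^h(a|s)\widehat Q_t^h(s,a)$. Then set $\pi_{t+1}^h(a|s)\propto\pi_t^h(a|s)\exp(\eta\widehat Q_t^h(s,a))$.
3. Return $\pi_T$.

### 4.2 Sufficient sample count

**Theorem 2.** *Let $\beta=3H\log A/\varepsilon$. With*

$$m=1+\lceil8\beta^2H^2/\delta\rceil,\qquad T=\lceil\beta^2H^4/\delta\rceil,\qquad\eta=\beta/T,$$

*Algorithm 1 is $(\varepsilon,\delta)$-reproducible. It is seedless and nonadaptive, and uses $O(SAH^5\log^2A/(\varepsilon^2\delta))$ queries.*

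The proof is in Appendix D.

## 5 AGENTS THAT RETURN DETERMINISTIC POLICIES

### 5.1 Necessary sample count

The next theorem applies to any procedure that ends in a hard maximization, however it estimates values.

**Theorem 3.** *Consider an agent that always returns a deterministic policy and has expected gap at most $\varepsilon$ on every MDP.*

*(a) If it is seedless, then $\mathbb E\,D(\mathsf P_\pi,\mathsf P_{\pi'})\ge0.15$ on some instance. This holds for every finite $N$, even with adaptive queries.*

*(b) If it is nonadaptive and $(\varepsilon,\delta)$-reproducible, then $N\ge cSAH^5\min\{S,H\}/(\varepsilon^2\delta^2)$.*

A seeded agent can arrange for two runs to differ often in a few decisions, or rarely in many. The proof in Appendix C controls both possibilities at once. They give the terms $H$ and $S$ of the minimum, respectively.

### 5.2 Sufficient sample count

**Theorem 4.** *There is a nonadaptive $(\varepsilon,\delta)$-reproducible agent that returns deterministic policies and has*

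$$N\le C\,\frac{SAH^5}{\varepsilon^2\delta^2}\min\big\{H\log^2A,\ S\log^5(SAH)\big\}.$$

Appendix E gives one construction for each term. The first runs in polynomial time. We make no efficiency claim for the second.

**Remark 1.** In the second construction, the two policies are identical with probability at least $1-\delta$. Appendix C also shows that this stronger requirement forces $N\ge cS^2AH^5/(\varepsilon^2\delta^2)$ for nonadaptive agents. This gives the last row of Table 1.

### 5.3 Comparison of the sample requirements

The separation persists if Definition 1 uses total variation. Theorem 3 is then unchanged, and Theorem 2 with tolerance $\delta^2/2$ gives $O(SAH^5\log^2A/(\varepsilon^2\delta^2))$. In either distance, every nonadaptive agent with deterministic output needs $\Omega(\min\{S,H\}/\log^2A)$ times as many queries as NPG.

## 6 CONCLUSION

Hard maximization costs nothing in the minimax rate for accuracy. When behavior must also be reproducible, it requires a shared seed and, under nonadaptive sampling, a further factor $\min\{S,H\}$. We do not determine whether adaptive queries can improve on Theorem 3(b) or on the factor $A$ in Theorem 1. We also do not claim Theorem 2 for NPG with fresh samples at every iteration.

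## APPENDIX

## A Properties of the MDP family

For a policy $\pi$ and $j=(h,i)$, put $f_j=2\pi^h(a_+|s_i)-1$. On sequences $x=(i_1,a_1,\dots,i_n,a_n)$, define the unit vector

$$\Psi_\pi(x)=\prod_{h\le n}\sqrt{\pi^h(a_h|s_{i_h})/K}.$$

**Lemma 1.** *On every instance of the family, all policies $\pi,\pi'$ satisfy*

$$\operatorname{gap}(\pi)\ge\frac{10\varepsilon}{d}\sum_j(|\theta_j|-\theta_jf_j),\qquad D(\mathsf P_\pi,\mathsf P_{\pi'})\ge\frac5{16}\|\Psi_\pi-\Psi_{\pi'}\|^2.$$

*Proof.* Entry probabilities lie in $[1/(8H),3/(8H)]$. From a decision state, every policy therefore avoids $g$ throughout with probability at least $5/8$. In particular, each $(h,s_i)$ is visited with probability at least $5/(8K)$.

Fix $h\le n$, and let $\overline V\le\frac38(H-h)$ be the average of $V^{\star,h+1}$ over decision states. An action with entry probability $q$ has $Q^{\star,h}=\overline V+q(H-h-\overline V)$, and $H-h-\overline V\ge5H/16$.

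If $\theta_j\ge0$, every action other than $a_+$ falls short of the best entry probability by at least $2\alpha\theta_j$. If $\theta_j<0$, action $a_+$ falls short by $2\alpha|\theta_j|$. In both cases the mean shortfall under $\pi$ is at least $\alpha(|\theta_j|-\theta_jf_j)$. The first claim follows from (1), because $n\ge H/3$ gives

$$\frac{25\alpha H}{128K}\ge\frac{\alpha H^2}{16d}=\frac{10\varepsilon}{d}.$$

The trajectory prefix $x$ has probability $w(x)\Psi_\pi(x)^2$, where the survival factor $w(x)\ge5/8$ does not depend on $\pi$. Passing to prefixes cannot increase $D$. Discarding the prefixes that contain $g$ gives the second claim. □

In Appendices A–C, unless an instance is fixed, draw $(a_+,a_-)$ and $\theta$ uniformly, independently of each other and of $\omega$. Write $\mathbb E_\theta$ for expectation given $(\omega,a_+,a_-,\theta)$, and $\mathbb E$ for the overall expectation. For the returned policy, put $\bar f_j=\mathbb E_\theta f_j$. Lemma 1 and the accuracy requirement give

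$$\mathbb E\sum_j(|\theta_j|-\theta_j\bar f_j)\le d/10,\tag{2}$$

with nonnegative summands. For Lipschitz $F$, integration by parts gives

$$\mathbb E[\theta_jF(\theta)]=\tfrac12\mathbb E[(1-\theta_j^2)\partial_jF]\le\tfrac12\mathbb E|\partial_jF|.\tag{3}$$

Let $N_j$ count the queries at $(h,s_i,a_+)$ and $(h,s_i,a_-)$. Define

$$\iota=10H\alpha^2=256000\,\varepsilon^2/H^3,\qquad I_j(\theta)=\iota\,\mathbb E_\theta N_j.$$

**Lemma 2.** *Fix $(\omega,a_+,a_-)$, and let $\phi$ be a bounded vector-valued function of one run. Then $\mathbb E_\theta\phi$ is a polynomial in $\theta$, and for every index set $J$,*

$$\sum_{j\in J}\|\partial_j\mathbb E_\theta\phi\|\le\Big(\mathbb E_\theta\|\phi-\mathbb E_\theta\phi\|^2\cdot\sum_{j\in J}I_j\Big)^{1/2}.$$

*For a function of two runs, the same holds with $2I_j$ in place of $I_j$.*

*Proof.* The likelihood ratio against $\theta=0$ is a product of at most $N$ positive affine factors, which proves the first claim. Let $Z_j$ be the $j$th partial derivative of its logarithm. This is a sum of martingale differences, one for each query counted by $N_j$. A query with entry probability $q$ contributes conditional variance $\alpha^2/(q(1-q))\le\iota$.

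Each query contributes to at most one coordinate. Hence the $Z_j$ are centered and orthogonal, with $\mathbb E_\theta Z_j^2\le I_j$. Since $\partial_j\mathbb E_\theta\phi=\mathbb E_\theta[(\phi-\mathbb E_\theta\phi)Z_j]$, Bessel's inequality gives

$$\sum_{j:I_j>0}\|\partial_j\mathbb E_\theta\phi\|^2/I_j\le\mathbb E_\theta\|\phi-\mathbb E_\theta\phi\|^2.$$

The derivative vanishes when $I_j=0$, so Cauchy–Schwarz gives the bound. Two runs form one run with twice the expected query counts. □

## B Proof of the information-theoretic lower bound

*Proof of Theorem 1.* Let $\Psi=\Psi_\pi$ for the returned policy, and put $G=\mathbb E_\theta\Psi$ and $v=\mathbb E_\theta\|\Psi-G\|^2$. The two runs are conditionally independent, so $v=\frac12\mathbb E_\theta\|\Psi-\Psi'\|^2$. Lemma 1 gives $\mathbb Ev\le2\delta$.

For $j=(h,i)$, let $B_j$ be the diagonal matrix with entries

$$B_j(x)=\mathbf 1\{i_h=i\}\,(2\cdot\mathbf 1\{a_h=a_+\}-1).$$

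Then $f_j=K\langle\Psi,B_j\Psi\rangle$, $\|B_j\Psi\|=K^{-1/2}$, and $\sum_j|B_j(x)|=n$ for every $x$.

Define $F_j=K\langle G,B_jG\rangle$. Since $\bar f_j-F_j=K\,\mathbb E_\theta\langle\Psi-G,B_j(\Psi-G)\rangle$, we have $\sum_j|\bar f_j-F_j|\le dv$. Together with (2) and $\mathbb E|\theta_j|=1/2$, this gives

$$\mathbb E\sum_j\theta_jF_j\ge(2/5-2\delta)d\ge d/3.$$

Jensen's inequality gives $\|B_jG\|\le K^{-1/2}$, so $|\partial_jF_j|\le2\sqrt K\|\partial_jG\|$. By (3), Lemma 2 and Cauchy–Schwarz,

$$\frac d3\le\sqrt K\;\mathbb E\Big(v\sum_jI_j\Big)^{1/2}\le\Big(2K\delta\iota\;\mathbb E\sum_jN_j\Big)^{1/2}.$$

Thus $\mathbb E\sum_jN_j\ge Kn^2/(18\delta\iota)\ge cSH^5/(\varepsilon^2\delta)$. The left side is at most $N$. For a nonadaptive agent it is at most $2N/A$, because the query counts are independent of $(a_+,a_-)$. □

## C Proof of the lower bound for deterministic policies

Now $f_j\in\{-1,1\}$. Let $k$ count the indices with $f_j\ne f'_j$ in the two runs, and let $k_h$ count those at horizon $h$. Then $\langle\Psi,\Psi'\rangle\le\prod_h(1-k_h/K)\le e^{-k/K}$. Lemma 1 gives

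$$D(\mathsf P_\pi,\mathsf P_{\pi'})\ge\tfrac58(1-e^{-k/K})\ge\tfrac13\min\{1,k/K\}.\tag{4}$$

**Lemma 3.** *Fix $(\omega,a_+,a_-)$ and $1\le r\le d$. Put $\Delta(\theta)=\mathbb E_\theta\min\{1,k/r\}$. Suppose $I_j(\theta)\le I$ for all $\theta$ and all $j\in J$. Then, averaging over $\theta$ only,*

$$\mathbb E\sum_{j\in J}\theta_j\bar f_j\le\big(10d+50(\sqrt d+r)\sqrt I\big)\,\mathbb E\Delta.$$

*Proof.* Put $u(\theta)=\mathbb P_\theta(k\ge r)\le\Delta(\theta)$. Define the Lipschitz functions

$$\chi=\operatorname{clip}_{[0,1]}(2-16u),\qquad g_j=\operatorname{clip}_{[-1,1]}(2\bar f_j),\qquad F_j=\chi g_j.$$

We have $1-\chi\le8u$ and $|g_j-\bar f_j|\le1-\bar f_j^2=2\mathbb P_\theta(f_j\ne f_j')$. Since $k/d\le\min\{1,k/r\}$,

$$\sum_{j\in J}|F_j-\bar f_j|\le8du+2\mathbb E_\theta k\le10d\Delta.\tag{5}$$

We next bound the two terms of $\partial_jF_j=g_j\partial_j\chi+\chi\partial_jg_j$ almost everywhere.

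The derivatives of $\chi$ vanish unless $u\ge1/16$, in which case $\sqrt u\le4u$. Apply Lemma 2 to the two-run function $\mathbf 1\{k\ge r\}$, whose variance is at most $u$. This gives

$$\sum_{j\in J}|\partial_j\chi|\le16\cdot\mathbf 1\{u\ge1/16\}\sqrt{2udI}\le64\Delta\sqrt{2dI}.$$

The term $\chi\partial_jg_j$ vanishes unless $u<1/8$ and $|\bar f_j|\le1/2$. Every such index satisfies

$$\mathbb P_\theta(f_j\ne f_j',\ k<r)\ge3/8-1/8=1/4.$$

There are therefore at most $4\mathbb E_\theta[k\mathbf 1\{k<r\}]\le4r\Delta$ such indices. Lemma 2 gives $|\partial_jg_j|\le2\sqrt I$ for $j\in J$. Hence

$$\sum_{j\in J}|\partial_jF_j|\le(64\sqrt{2d}+8r)\sqrt I\,\Delta.$$

Combining this with (3) and (5) proves the lemma. □

*Proof of Theorem 3(a).* Fix $(a_+,a_-)$. The coordinatewise map $\theta\mapsto\operatorname{clip}_{[-1,1]}(\theta-\bar f(\theta))$ is continuous, so it has a fixed point by Brouwer's theorem. At that point, every $j$ satisfies either $\bar f_j=0$, or $|\theta_j|=1$ and $\theta_j\bar f_j<0$.

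By Lemma 1 and accuracy on this instance, at most $d/10$ indices are of the second kind. All others have $\mathbb P_\theta(f_j\ne f_j')=1/2$. Thus $\mathbb E_\theta\min\{1,k/K\}\ge\mathbb E_\theta k/d\ge0.45$, and (4) gives the claim. □

*Proof of Theorem 3(b).* The counts $N_j$ depend only on $(\omega,a_+,a_-)$, and $\mathbb E\sum_jN_j\le2N/A$. Put

$$J=\{j:N_j\le16N/(Ad)\},\qquad I=16\iota N/(Ad).$$

The set $J$ is independent of $\theta$, and Markov's inequality gives $\mathbb E|J|\ge7d/8$. By (2),

$$\mathbb E\sum_{j\in J}\theta_j\bar f_j\ge7d/16-d/10\ge d/3.$$

Suppose that $\mathbb E\min\{1,k/r\}\le3\delta$. Average Lemma 3 over $(\omega,a_+,a_-)$ and use $\delta\le1/200$. This gives $d/6\le150\delta(\sqrt d+r)\sqrt I$, and so

$$N\ge\frac{cAd}{\iota\delta^2}\min\Big\{d,\frac{d^2}{r^2}\Big\}.\tag{6}$$

By (4), the supposition holds for $r=K$. The minimum is then $n\min\{K,n\}$, which proves the theorem. □

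For Remark 1, use additional seed bits to draw one action independently at each $(h,s)$ of the returned policy. This preserves the expected gap and keeps identical outputs identical. Then $\mathbb E\min\{1,k\}\le\delta$, and (6) applies with $r=1$.

## D Analysis of NPG

We use the following form of the total-variance argument of Azar et al. (2013).

**Lemma 4.** *A supermartingale $(X_h)$ with values in $[0,B]$ satisfies $\mathbb E\sum_h\operatorname{Var}(X_{h+1}\mid\mathcal F_h)\le B^2$.*

*Proof.* The function $\psi(x)=2Bx-x^2$ increases from $0$ to $B^2$ on $[0,B]$. Hence

$$\mathbb E[\psi(X_{h+1})\mid\mathcal F_h]\le\psi(X_h)-\operatorname{Var}(X_{h+1}\mid\mathcal F_h).$$

Take expectations and sum over $h$. □

### D.1 The regularized policy

Throughout, $\beta=3H\log A/\varepsilon\ge1$. Define, backward in $h$,

$$q^h=\beta R^h+P^hU^{h+1},\qquad U^h(s)=\log\frac1A\sum_ae^{q^h(s,a)},\qquad\mu^h(a|s)=\frac1Ae^{q^h(s,a)-U^h(s)}.$$

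Define $\widehat q,\widehat U,\widehat\mu$ in the same way from $\widehat P$. Both $U^h$ and $\widehat U^h$ lie in $[0,\beta L_h]$. For a trajectory, put

$$\Xi=\sum_{h<H}\big[(\widehat P^h-P^h)\widehat U^{h+1}\big](S^h,A^h).$$

The table $\widehat U^{h+1}$ depends only on samples from horizons after $h$. Thus $\Xi$ has mean zero over the data for each fixed trajectory. For every policy $\pi$, telescoping gives

$$\mathsf E_\pi\sum_h\log\big(A\,\widehat\mu^h(A^h|S^h)\big)=\beta V^{\pi,1}(\rho)-\widehat U^1(\rho)+\mathsf E_\pi\Xi.\tag{7}$$

The same identity holds without hats and with $\Xi=0$.

**Lemma 5.** *If $m-1\ge4\beta^2H^2$, then $\mathbb E\,\mathrm{KL}(\mathsf P_\mu\|\mathsf P_{\widehat\mu})\le4\beta^2H^2/(m-1)$.*

*Proof.* Put $\Gamma^h=\widehat U^h-U^h$, $\varphi^h(s)=\mathbb Ee^{\Gamma^h(s)}$ and $\Phi=\max_{h,s}\varphi^h(s)<\infty$. Subtracting the two versions of (7) at $\pi=\mu$ gives

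$$\mathbb E\,\mathrm{KL}(\mathsf P_\mu\|\mathsf P_{\widehat\mu})=\mathbb E\,\Gamma^1(\rho)\le\Phi-1.$$

Fix $(h,s,a)$ with $h<H$. Write $P$ for expectation under $P^h(\cdot|s,a)$, and put $Y=U^{h+1}-PU^{h+1}$ and $\sigma_h^2(s,a)=PY^2$. Conditionally on the samples from later horizons, Hölder's inequality gives

$$\mathbb E\,e^{\widehat q^h(s,a)-q^h(s,a)}=\big(Pe^{(Y+\Gamma^{h+1})/m}\big)^m\le\big(Pe^{Y/(m-1)}\big)^{m-1}\,Pe^{\Gamma^{h+1}}.$$

We have $|Y|\le\beta H\le m-1$, and $e^x\le1+x+x^2$ for $|x|\le1$. The first factor is therefore at most $e^{\sigma_h^2/(m-1)}\le1+2\sigma_h^2/(m-1)$.

Since $e^{\Gamma^h(s)}=\sum_a\mu^h(a|s)e^{\widehat q^h(s,a)-q^h(s,a)}$, we obtain

$$\varphi^h(s)\le\sum_a\mu^h(a|s)\Big[P^h\varphi^{h+1}(s,a)+\frac{2\Phi}{m-1}\sigma_h^2(s,a)\Big],\qquad\varphi^H=1.\tag{8}$$

Next, $\sum_a\mu^h(a|s)q^h(s,a)-U^h(s)$ is a KL divergence and so is nonnegative. It follows that $\beta L_h-U^h(S^h)$ is a supermartingale under $\mu$, with values in $[0,\beta H]$. The variance of its next term given $S^h=s$ is at least $\sum_a\mu^h(a|s)\sigma_h^2(s,a)$.

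Iterate (8) from any $(h,s)$ and apply Lemma 4. This gives $\Phi\le1+2\Phi\beta^2H^2/(m-1)$. Hence $\Phi\le2$, and then $\Phi-1\le4\beta^2H^2/(m-1)$. □

**Lemma 6.** *If $m\ge8\beta^2H^2$, then $\mathbb E\operatorname{gap}(\widehat\mu)\le0.7\varepsilon$.*

*Proof.* The left side of (7) is nonnegative at $\pi=\widehat\mu$ and at most $H\log A$ at $\pi=\pi^\star$. Subtracting and taking expectations gives

$$\beta\,\mathbb E\operatorname{gap}(\widehat\mu)\le H\log A+\mathbb E\,\mathsf E_{\widehat\mu}\Xi.$$

Since $\mathrm{KL}(\mathsf P_{\widehat\mu}\|\mathsf P_{\pi_0})\le H\log A$, the Donsker–Varadhan inequality gives

$$\mathsf E_{\widehat\mu}\Xi\le H\log A+\log\mathsf E_{\pi_0}e^\Xi.$$

For a fixed trajectory, integrate the samples in the order $h=1,2,\dots$ and apply Hoeffding's lemma at each horizon. This yields $\mathbb Ee^\Xi\le\exp(\beta^2H^3/(8m))\le e^{H/64}$. By Jensen's inequality,

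$$\beta\,\mathbb E\operatorname{gap}(\widehat\mu)\le2H\log A+H/64\le2.1H\log A.\qquad□$$

### D.2 The NPG guarantee

**Lemma 7.** *If $\eta=\beta/T$, then $|\log(\pi_T^h(a|s)/\widehat\mu^h(a|s))|\le\beta^2H^3/(8T)$ for all $(h,s,a)$.*

*Proof.* Put $z_t^h(s)=\log\sum_a\pi_t^h(a|s)e^{\eta\widehat Q_t^h(s,a)}$, $\widetilde U^h=\sum_{t<T}z_t^h$ and $\widetilde q^h=\eta\sum_{t<T}\widehat Q_t^h$. Then $\pi_T^h=e^{\widetilde q^h-\widetilde U^h}/A$, so $\widetilde U^h=\log\frac1A\sum_ae^{\widetilde q^h}$.

Hoeffding's lemma gives $0\le z_t^h-\eta\widehat V_t^h\le\eta^2H^2/8$. With $\kappa=\beta^2H^2/(8T)$, it follows that

$$0\le\beta R^h+\widehat P^h\widetilde U^{h+1}-\widetilde q^h\le\kappa.$$

Also $\widetilde q^H=\widehat q^H$. By backward induction, both $\widehat q^h-\widetilde q^h$ and $\widehat U^h-\widetilde U^h$ lie in $[0,(H-h)\kappa]$. The log-ratio is their difference. □

*Proof of Theorem 2.* By Lemma 7, the probabilities of each trajectory under $\pi_T$ and $\widehat\mu$ agree within a factor $e^{\pm\delta/8}$. Equation (1) and Lemma 6 give $\mathbb E\operatorname{gap}(\pi_T)\le0.7e^{1/8}\varepsilon\le\varepsilon$. Lemma 5 gives $\mathbb E\,\mathrm{KL}(\mathsf P_\mu\|\mathsf P_{\pi_T})\le\delta/2+\delta/8$.

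With $X=\sqrt{\mathsf P_{\pi_T}}$, independence of the runs yields

$$\mathbb E\,D(\mathsf P_{\pi_T},\mathsf P_{\pi'_T})=\mathbb E\|X-\mathbb EX\|^2\le\mathbb E\|X-\sqrt{\mathsf P_\mu}\|^2\le\mathbb E\,\mathrm{KL}(\mathsf P_\mu\|\mathsf P_{\pi_T})\le\delta.$$

The query count is $SA(H-1)m$. □

## E Analysis of the deterministic constructions

We use *correlated sampling* (Kleinberg & Tardos, 2002; Holenstein, 2007). On any finite set there is a sampler $\mathrm{CS}(\nu,\omega)$ with law $\nu$ such that

$$\mathbb P\big(\mathrm{CS}(\nu,\omega)\ne\mathrm{CS}(\nu',\omega)\big)\le2\,\mathrm{TV}(\nu,\nu')\quad\text{for all }\nu,\nu'.$$

### E.1 Rounding state by state

*Proof of the first bound in Theorem 4.* Take $m=1+\lceil32\beta^2H^3/\delta^2\rceil$ and compute $\widehat\mu$. Return $\pi^h(s)=\mathrm{CS}(\widehat\mu^h(\cdot|s),\omega_{h,s})$, with independent seeds $\omega_{h,s}$. The average of $\mathsf P_\pi$ over the seeds is $\mathsf P_{\widehat\mu}$, so Lemma 6 gives accuracy.

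Let $\pi_\circ$ be obtained from $\mu$ with the same seeds. Its state distribution at horizon $h$ depends only on earlier seeds and averages to that of $\mu$. Given the data, a union bound along its trajectory yields

$$\mathbb E_\omega\mathrm{TV}(\mathsf P_{\pi_\circ},\mathsf P_\pi)\le2\,\mathsf E_\mu\sum_h\mathrm{TV}\big(\mu^h(\cdot|S^h),\widehat\mu^h(\cdot|S^h)\big)\le\sqrt{2H\,\mathrm{KL}(\mathsf P_\mu\|\mathsf P_{\widehat\mu})}.$$

The last step uses Pinsker's inequality, Cauchy–Schwarz and the chain rule for KL. By the triangle inequality and Lemma 5,

$$\mathbb E\,\mathrm{TV}(\mathsf P_\pi,\mathsf P_{\pi'})\le\sqrt{32\beta^2H^3/(m-1)}\le\delta.\qquad□$$

### E.2 Sampling a whole policy

Following Karbasi et al. (2023) and Hopkins et al. (2025), we now apply correlated sampling jointly to many decisions. The distribution to be sampled comes from a randomized value function (cf. Osband et al., 2016) with variance-dependent noise.

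Put $\ell=1+\log(2SAH)$, $\lambda=\varepsilon/(4H^2\ell)$ and $\phi(z)=1/(e^z-1)$. Let the variables $\zeta_{h,s,a}>0$ be independent, with distribution function $e^{-\phi(z)}$.

**Algorithm 2** (input: kernels $P$). Set $W^{H+1}=0$. For $h=H,\dots,1$ and each $s$:

1. Put $x_a=R^h(s,a)+P^hW^{h+1}(s,a)$ and $b_a=\lambda\big(H+\operatorname{Var}_{P^h(\cdot|s,a)}W^{h+1}\big)$.
2. Record the maximizer $a$ and the maximum $w$ of $x_a+b_a\zeta_{h,s,a}$.
3. Set $\pi^h(s)=a$ and $W^h(s)=\min\{L_h,w\}$.

**Lemma 8.** *In the model given as input, Algorithm 2 has expected gap at most $\varepsilon/2$.*

*Proof.* Fix the perturbations. They are positive, so $W^h\ge V^{\star,h}$ by induction. Also $W^h(s)\ge x_a$ for every $a$, since $x_a\le L_h$. Thus $W^h(S^h)$ is a supermartingale in $[0,H]$ under $\pi$.

Let $b^h$ be the scale of the action taken at horizon $h$. Telescoping and Lemma 4 give

$$\operatorname{gap}(\pi)\le W^1(\rho)-V^{\pi,1}(\rho)\le(\max\zeta)\,\mathsf E_\pi\sum_hb^h\le2\lambda H^2\max\zeta.$$

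Since $\mathbb P(\zeta>z)\le2e^{-z}$, we have $\mathbb E\max\zeta\le\ell$. □

**Lemma 9.** *Let $\nu_{x,b}$ be the law of the pair $(a,w)$ in Step 2. If $|x'_a-x_a|+|b'_a-b_a|\le\kappa b_a$ for all $a$, then $D(\nu_{x,b},\nu_{x',b'})\le C\kappa^2\ell^2$.*

*Proof.* Since $D\le1$, we may assume $\kappa\le1/2$. Interpolate linearly between the parameters, and let dots denote derivatives along this path. Put $z_a=(w-x_a)/b_a$, $\phi_a=\phi(z_a)$ and $\Lambda=\sum_a\phi_a$.

The density of $(a,w)$ is $b_a^{-1}\phi_a(1+\phi_a)e^{-\Lambda}$ for $w>\max x$, and zero otherwise. Its square root is continuously differentiable along the path, because $e^{-\Lambda/2}$ vanishes to all orders at the boundary. The derivative of the log-density is

$$-\dot b_a/b_a-(1+2\phi_a)\dot z_a+\sum_{a'}\phi_{a'}(1+\phi_{a'})\dot z_{a'}.$$

Along the path, $|\dot b_a|/b_a\le2\kappa$ and $|\dot z_a|\le2\kappa(1+z_a)$. Since $z_a=\log(1+1/\phi_a)$, Jensen's inequality gives

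$$\sum_a\phi_az_a\le\Lambda\log(1+A/\Lambda)\le\Lambda\log A+1.$$

The derivative of the log-density is therefore at most $C\kappa(1+\Lambda)^2(\ell+z_a)$ in absolute value.

Under $\nu_{x,b}$, the variable $\Lambda$ is standard exponential, because $e^{-\Lambda}$ is the distribution function of the maximum evaluated at the maximum. The winning $z_a$ is at most $\max_{a'}\zeta_{h,s,a'}$, whose fourth moment is at most $C\ell^4$. By Cauchy–Schwarz, the Fisher information along the path is at most $C\kappa^2\ell^2$. Integrating the $L^2$ norm of the derivative of the square-root density proves the claim. □

**Lemma 10.** *Let $\Pi$ and $\widehat\Pi$ be the laws of the policy produced by Algorithm 2 on $P$ and on $\widehat P$, the latter given the data. If $m\ge H\ell$, then $\mathbb E\,D(\Pi,\widehat\Pi)\le CS\ell^3/(\lambda^2m)$.*

*Proof.* Fix $(h,s)$ and a nonrandom table $W\in[0,H]^S$ in place of $W^{h+1}$. For each action, put $Y=W-PW$, $v=PY^2$ and $Z=(Y^2-v)/H$. Then $\widehat x_a-x_a=\widehat PY$, and the empirical variance differs from $v$ by $H\widehat PZ-(\widehat PY)^2$. Since $\lambda H\le1$, Lemma 9 applies with

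$$\kappa=\max_a\frac{2|\widehat PY|+|\widehat PZ|}{\lambda(H+v)}.$$

Both $Y/(H+v)$ and $Z/(H+v)$ are centered and bounded by one. Their variances are at most $v/(H+v)^2\le1/(4H)$. Bernstein's inequality and a union bound over actions give

$$\mathbb E\kappa^2\le\frac C{\lambda^2}\Big(\frac\ell{Hm}+\frac{\ell^2}{m^2}\Big)\le\frac{C\ell}{\lambda^2Hm}.$$

Thus the true and empirical laws of the recorded pair satisfy $\mathbb E\int\sqrt{\nu\widehat\nu}\ge1-\gamma$ for every $W$, where $\gamma=C\ell^3/(\lambda^2Hm)$. We may assume $\gamma<1$.

The joint density of all $SH$ recorded pairs is the product of these conditional densities. At any fixed value of the pairs, the tables $W$ are fixed and different factors use independent samples. The expected Hellinger affinity of the two joint laws is therefore

$$\int\prod_{h,s}\mathbb E\sqrt{\nu_{h,s}\widehat\nu_{h,s}}\ \ge(1-\gamma)^{SH}\ge1-SH\gamma,$$

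where we integrate in the order $h=1,\dots,H$. The policy is a function of the recorded pairs, so data processing completes the proof. □

*Proof of the second bound in Theorem 4.* Take $m=\lceil CSH^4\ell^5/(\varepsilon^2\delta^2)\rceil$ and return $\mathrm{CS}(\widehat\Pi,\omega)$. By Lemma 10, for $C$ large enough, two runs differ with probability at most

$$4\,\mathbb E\,\mathrm{TV}(\Pi,\widehat\Pi)\le4\sqrt{2\,\mathbb E\,D(\Pi,\widehat\Pi)}\le\delta.$$

For a fixed deterministic policy, the empirical and true values differ by

$$\widehat V^{\pi,1}(\rho)-V^{\pi,1}(\rho)=\sum_{h<H}\mathsf E_\pi\big[(\widehat P^h-P^h)\widehat V^{\pi,h+1}(S^h,A^h)\big].$$

Given the samples from later horizons, the $h$th term is an average of $m$ independent centered variables, each with range at most $H$. The sum is thus sub-Gaussian with variance proxy $H^3/(4m)$. Its expected maximum absolute value over all $A^{SH}$ deterministic policies is at most $\sqrt{SH^4\log A/m}\le\varepsilon/4$.

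Lemma 8, applied to $\widehat P$, now bounds the true expected gap by $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$. The query count is $SA(H-1)m$. □
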